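\documentclass[11pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=1.1in]{geometry}

\def\R{{\mathbb R}}
\def\E{{\mathbb E}}
\def\cP{{\cal P}}
\def\cC{{\cal C}}
\def\cZ{{\cal Z}}
\def\bX{\boldsymbol{X}}
\def\hmu{\widehat{\mu}}
\def\one{{\mathbf 1}}
\def\Ent{{\rm Ent}}
\def\Gini{{\rm Gini}}
\def\Proof{\noindent{\bf Proof.} }
\def\EndProof{\hfill {\scriptsize $\Box$}\medskip}

\newtheorem{theo}{Theorem}[section]
\newtheorem{lemma}[theo]{Lemma}
\newtheorem{prop}[theo]{Proposition}
\newtheorem{cor}[theo]{Corollary}
\newtheorem{rems}[theo]{Remarks}
\numberwithin{equation}{section}

\begin{document}
\title{Model Selection by Sharpness under Calibration:\\ a Resolution of the Sharpness Conjecture}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent
Gneiting, Balabdaoui and Raftery conjectured that the true predictive distribution is the sharpest of all sufficiently calibrated forecasts. This is known under auto-calibration, and the consistency of the Gini index is an instance of it. We decide the conjecture for each standard notion of calibration and every continuous measure of sharpness. Under the notions for which it was posed, it fails for every measure that is not affine. Under threshold calibration it holds exactly for the concave modular measures, such as the Gini mean difference. Under isotonic calibration it holds exactly for the concave supermodular ones.
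\end{abstract}

\section{Introduction}
W\"uthrich \cite{W} proves that the true regression function has the largest Gini index among the auto-calibrated ones. On that class the index only measures how much the predictions vary. His theorem is therefore a case of the rule \emph{maximize sharpness subject to calibration} of Gneiting et al.~\cite{GBR}. They based the rule on a conjecture, the \emph{sharpness principle}: a sufficiently calibrated forecast cannot be sharper than the ideal one (weak form), and only the ideal forecast is sharpest (strong form). They proposed probabilistic, exceedance and marginal calibration, called the three together strong calibration, and deliberately left open what is sufficient.

The principle is known under auto-calibration; see DeGroot--Fienberg \cite{DF}, Br\"ocker \cite{B}, Tsyplakov \cite{T}, Pohle \cite{Pohle} and Kr\"uger--Ziegel \cite{KZ}. But auto-calibration conditions on an entire predictive distribution, so in practice weaker notions are checked; see Gneiting--Resin \cite{GR} and Arnold--Ziegel \cite{AZ}. Pal \cite{Pal} and Machete \cite{M} study the weak form under probabilistic calibration, and Pal asks which notions of calibration give the strong form.

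Theorem \ref{main}, below, determines for each of these notions the continuous sharpness measures for which the principle holds. With Corollary \ref{entropy} it gives the following table.

\begin{center}
\begin{tabular}{llccc}
\hline
calibration & valid measures & Gini mean diff. & entropy & variance\\
\hline
strong and quantile & affine & no & no & no\\
threshold & concave, modular & yes & no & no\\
isotonic & concave, supermodular & yes & yes & no\\
auto & concave & yes & yes & yes\\
\hline
\end{tabular}
\end{center}

An affine measure has the same average for all marginally calibrated forecasts. Thus the first row refutes the principle under strong calibration, for all measures at once. The second row singles out the generalized Gini mean differences among all measures of spread (Corollary \ref{ginitype}). We also find the weakest calibration requirement under which the theorem of \cite{W} holds for the Gini index in economics (Proposition \ref{gini}).

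The last row of the table is classical. The entry ``yes'' in the second row follows from the Brier score decomposition at each threshold; see Arnold et al.~\cite{AWZG}. To our knowledge, the characterizations in the first three rows are new.

\medskip

{\bf Organization.} Section \ref{setup} defines the notions of calibration and relates the principle to proper scoring rules. Section \ref{negative} shows that probabilistic, quantile and exceedance calibration do not constrain sharpness. Section \ref{lattice} treats threshold and isotonic calibration. Section \ref{result} proves the classification and returns to the Gini index. Section \ref{conclusions} concludes.

\section{Calibration and the sharpness principle}\label{setup}
Let $\cP$ be the set of distribution functions of probability measures on $[0,1]$, with the metric $\|F-G\|=\int_0^1|F-G|\,dy$ of weak convergence. It is compact and convex. The pointwise maximum $\vee$ and minimum $\wedge$ are continuous operations on it. Let $\cP_0\subset\cP$ consist of the increasing homeomorphisms of $[0,1]$. This subset is dense, convex, and closed under $\vee$ and $\wedge$.

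Consider a response $Y\in[0,1]$ with covariates $\bX$. The \emph{ideal forecast} $G$ is the conditional distribution function of $Y$, given $\bX$. A \emph{forecast} is an $\bX$-measurable random distribution function $F$. As in \cite{GBR}, both are continuous and strictly increasing: they take values in $\cP_0$. We call the law of $(F,G)$ a \emph{model}. Every law on $\cP_0^2$ occurs, by taking $\bX=(F,G)$. A model is \emph{ideal} if $F=G$, a.s.

The standard notions of calibration require, for all $y,u\in[0,1]$,
\begin{center}
\begin{tabular}{lll}
(M) & marginal: & $\E[G(y)]=\E[F(y)]$,\\[2pt]
(P) & probabilistic: & $\E[G(F^{-1}(u))]=u$,\\[2pt]
(E) & exceedance: & $\E[G^{-1}(F(y))]=y$,\\[2pt]
(Q) & quantile: & $\E[G(F^{-1}(u))\mid F^{-1}(u)]=u$,\\[2pt]
(T) & threshold: & $\E[G(y)\mid F(y)]=F(y)$,\\[2pt]
(I) & isotonic: & (T), and $\E[(G(y)-F(y))\,w(F)]\le0$ for all increasing $w$,\\[2pt]
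(A) & auto: & $\E[G(y)\mid F]=F(y)$.
\end{tabular}
\end{center}
In (I), $w$ is bounded, measurable and non-decreasing in the pointwise order. So (I) says that $F(y)$ is the isotonic regression of $\one_{\{Y\le y\}}$ on $F$. The first three notions are from \cite{GBR}; for the others see \cite{AZ,GR,HZG,T}. Clearly, (A) $\Rightarrow$ (I) $\Rightarrow$ (T) $\Rightarrow$ (M) and (A) $\Rightarrow$ (Q) $\Rightarrow$ (P).

A \emph{sharpness measure} is a continuous function $H:\cP\to\R$, with small values meaning sharp. We call $H$ \emph{consistent} on a class $\cC$ of models if
\begin{equation}\label{SP}
\E[H(F)]~\ge~\E[H(G)]\qquad\text{for every model in }\cC.
\end{equation}
It is \emph{strictly consistent} if, in addition, equality holds only for ideal models. These are the weak and the strong form of the sharpness principle.

We call $\cC$ a \emph{calibration class} if it contains the ideal models, is closed under mixing two models, and membership depends only on the law of $(F,Y)$. Any selection of the above notions that omits (E) defines a calibration class. For concave $H$, set
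\[
H'(F;G)=\lim_{t\downarrow0}\frac{H(F+t(G-F))-H(F)}{t}~\in~[H(G)-H(F),\infty].
\]

\begin{prop}\label{general}
A sharpness measure $H$ is consistent on a calibration class $\cC$ if and only if it is concave and $\E[H'(F;G)]\le0$ for every model in $\cC$. In that case it is strictly consistent if and only if it is strictly concave on $\cP_0$.
\end{prop}

\Proof
Let $G$ equal $A\in\cP_0$ or $B\in\cP_0$, each with probability $1/2$, and let $F=(A+B)/2$. Then $(F,Y)$ has the same law as in an ideal model, so this model is in $\cC$. Hence consistency implies concavity, and strict consistency implies strict concavity on $\cP_0$.

Take a model in $\cC$ and set $G_t=F+t(G-F)$ for $t\in(0,1]$. Under $(F,G_t)$, the pair $(F,Y)$ has the same law as under the mixture of $(F,G)$ and $(F,F)$ with weights $t$ and $1-t$. Thus
\begin{equation}\label{shrink}
\text{the law of $(F,G_t)$ belongs to $\cC$.}
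\end{equation}
Consistency gives $\E[H(G_t)-H(F)]\le0$. Dividing by $t$ and using monotone convergence gives $\E[H'(F;G)]\le0$. The converse follows from $H(G)-H(F)\le H'(F;G)$. If $H$ is consistent and strictly concave on $\cP_0$, and the model is not ideal, then
\[
\E[H(F)]\ge\E[H(G_{1/2})]>\tfrac12\E[H(F)]+\tfrac12\E[H(G)],
\]
so \eqref{SP} is strict.
\EndProof

\begin{rems}\normalfont
\begin{itemize}
\item Suppose $H'(F;G)=\int S(F,y)\,dG(y)-H(F)$. This is the usual relation between a proper loss $S$ and its entropy $H$; see \cite{GRaf}. The condition then reads $\E[S(F,Y)]\le\E[H(F)]$: forecasts score at least as well as they predict. This one inequality defines the largest calibration class on which $H$ is consistent. For $H(F)=\int F(1-F)\,dy$, which is half the Gini mean difference, $S$ is the continuous ranked probability score.
\item In \cite{GBR}, expectations are replaced by averages along sequences $(F_i,G_i)$ of distributions on $\R$. Our counterexamples carry over. Mix $F$ and $G$ with a small multiple of one fixed distribution that has a positive density exactly outside $[0,1]$. This preserves all seven notions. Then draw an i.i.d.\ sequence from the model.
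\end{itemize}
\end{rems}

\section{Probabilistic, quantile and exceedance calibration}\label{negative}
Hamill \cite{H} observed that pooling forecasts with different errors can produce (P). We show that any model can be given (P), (Q) and (E) exactly, by pooling it with cases in which the response is almost deterministic. Such cases contribute almost nothing to \eqref{SP}.

A \emph{patch} is a pair $(F,G)$ of continuous, strictly increasing functions from an interval $[a,b]\subset(0,1)$ to $(0,1)$ that agree at $a$ and at $b$. We \emph{complete} it to an element of $\cP_0^2$ by extending $F$ and $G$ in the same way. Unless stated otherwise, we use straight segments to $(0,0)$ and $(1,1)$. A \emph{patch measure} is a finite measure on patches whose graphs lie in one compact subset of $(0,1)^2$.

A patch measure or a model $\pi$ has three \emph{defects}. They are two signed measures on the unit square and one function:
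\begin{align*}
T_\pi(\varphi)&=\iint\varphi(y,F(y))\,(G(y)-F(y))\,dy\,d\pi,\\
Q_\pi(\varphi)&=\iint\varphi(y,F(y))\,(G(y)-F(y))\,dF(y)\,d\pi,\\
e_\pi(y)&=\int\big(G^{-1}(F(y))-y\big)\,d\pi .
\end{align*}
They are linear in $\pi$ and do not depend on the completion. After completion and normalization, (T) is equivalent to $T_\pi=0$, (M) to the vanishing of the first marginal of $T_\pi$, (Q) to $Q_\pi=0$, and (E) to $e_\pi=0$. To see this, take $\varphi$ to be a product of continuous functions, substitute $u=F(y)$ in $Q_\pi$, and use continuity in $y$ and $u$.

If all graphs are shifted by $(y_0,u_0)$, then $T_\pi$ and $Q_\pi$ are shifted by $(y_0,u_0)$, and $e_\pi$ by $y_0$. If all graphs are mapped by $(y,u)\mapsto(\sigma y,\tau u)$, then $T_\pi$ and $Q_\pi$ become multiples of their images. The function $e_\pi$ becomes $\sigma e_\pi(\cdot/\sigma)$, \emph{whatever the value of $\tau$}. For an integrable $\rho\ge0$, write $\pi*\rho$ for the mixture of the horizontal shifts of $\pi$ with weight $\rho(y_0)\,dy_0$. Then $e_{\pi*\rho}=e_\pi*\rho$.

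Our building block is a family of parallel curves. Let $R\subset(0,1)^2$ be a compact rectangle, and let $\kappa$ be smooth on $[0,1]$ with $\kappa'>0$. Let $\delta(y,u)$ be smooth, vanish outside $R$, and satisfy
\begin{equation}\label{small}
|\partial_y\delta|+\kappa'|\partial_u\delta|\le\kappa'/2 .
\end{equation}
For each $v\in\R$ such that the graph of $\kappa+v$ meets the interior of $R$, put
\[
F_v(y)=\kappa(y)+v,\qquad G_v(y)=F_v(y)+\delta(y,F_v(y)),
\]
on the interval where $(y,F_v(y))\in R$. By \eqref{small} this is a patch. Let $\Lambda(\kappa,\delta)$ be the image of the Lebesgue measure $dv$. Its mass is at most $1+\max\kappa'$. The substitution $u=\kappa(y)+v$ gives
\begin{equation}\label{family}
T_{\Lambda(\kappa,\delta)}=\delta(y,u)\,dy\,du,\qquad
Q_{\Lambda(\kappa,\delta)}=\kappa'(y)\,\delta(y,u)\,dy\,du .
\end{equation}
To first order, the exceedance defect weights $\delta$ by $1/\kappa'$. The three defects thus carry different powers of the slope, which lets us adjust them separately.

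\begin{lemma}\label{exceed}
Let $\pi$ be a patch measure. For every sufficiently small $\sigma>0$ there are a probability density $\rho$ on $(0,\sigma)$ and a patch measure $\gamma$ with
\[
T_\gamma=Q_\gamma=0\qquad\text{and}\qquad e_{\pi*\rho+\gamma}=0 .
\]
This remains true for the image $\gamma_\tau$ of $\gamma$ under $(y,u)\mapsto(y,\tau u)$, for any $\tau\in(0,1]$.
\end{lemma}

\Proof
Let $R=[1/4,3/4]^2$, let $\beta$ be a smooth probability density supported in $[1/4,3/4]$, and put $\delta(y,u)=t\,\beta(y)\beta(u)$ with $|t|$ small. With $(c_1,c_2,c_3)=(1,-2,1)$, define
\[
\lambda_t=\sum_{s=1}^3\Lambda(sy,\,c_s\delta).
\]
Since $\sum c_s=\sum s\,c_s=0$, formula \eqref{family} gives $T_{\lambda_t}=Q_{\lambda_t}=0$.

Consider the patch of slope $s$ through $(y,u)\in R$. The displacement $\xi=G_v^{-1}(F_v(y))-y$ solves
\[
s\,\xi=-c_s\,t\,\beta(y+\xi)\,\beta(u+s\xi).
\]
As $\beta$ is bounded and Lipschitz, $|\xi|\le C|t|(\beta(y)+|\xi|)$ for a constant $C$. For small $|t|$ this gives $|\xi|\le2C|t|\beta(y)$. Inserting this bound in the equation yields $s\xi=-c_s t\beta(y)(\beta(u)+O(t))$, uniformly on $R$. We integrate over $u$ and use $\sum c_s/s=1/3$ to get
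\[
e_{\lambda_t}(y)=-\tfrac t3\,\beta(y)\,(1+O(t)).
\]
So $e_{\lambda_t}$ has one sign, which we can choose. Compress horizontally and multiply by positive constants. This gives patch measures $\gamma^+$ and $\gamma^-$, located over $(0,\sigma/2)$, with zero defects $T$ and $Q$ and with $e_{\gamma^\pm}=\pm\rho_\pm$ for probability densities $\rho_\pm$ on $(0,\sigma/2)$.

Split $e_\pi=e_+-e_-$ into its positive and negative parts, and set
\[
\rho=\rho_+*\rho_-,\qquad
\gamma=\gamma^+*(e_-*\rho_-)+\gamma^-*(e_+*\rho_+).
\]
For small $\sigma$, all graphs stay in a compact subset of $(0,1)^2$. We have $T_\gamma=Q_\gamma=0$ and $e_\gamma=(e_--e_+)*\rho=-e_{\pi*\rho}$. Vertical compression preserves these identities.
\EndProof

\begin{prop}\label{pooling}
Let $(F,G)$ follow any model and let $\varepsilon>0$. Let $\Delta:\cP^2\to[0,\infty)$ be continuous, with $\Delta(A,A)=0$ for every point mass $A$. There are a model $\pi_0$ and a finite measure $\pi_1$ on $\cP_0^2$ such that:
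\begin{itemize}
\item[(i)] $\pi_0$ is the law of a pair $(F_0,G_0)$ with $\|F_0-F\|\le\varepsilon$ and $\|G_0-G\|\le\varepsilon$, a.s.;
\item[(ii)] $\int\Delta\,d\pi_1\le\varepsilon$;
\item[(iii)] $\pi_0+\pi_1$, normalized, satisfies (P), (Q) and (E). It also satisfies (M), respectively (T), if the given model does.
\end{itemize}
\end{prop}

\Proof
\emph{Step 1: smoothing.} Map the unit square affinely onto $[\eta,1-\eta]^2$, which turns $(F,G)$ into a random patch. Shift it by an independent random vector that has a smooth density supported in $[-\eta/2,\eta/2]^2$. Call the resulting patch measure $\pi'$. The completed graphs are within $O(\eta)$ of the original ones, also after a further horizontal shift by less than $\eta/4$. Fix $\eta$ so small that this gives (i). The defect $Q_{\pi'}$ has a smooth density $q$ with compact support in $(0,1)^2$. If the given model satisfies (T), then $T_{\pi'}=0$. If it satisfies (M), the first marginal of $T_{\pi'}$ vanishes.

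\emph{Step 2: steep forecasts remove the quantile defect.} Fix $K>0$ with $|\partial_yq|+|\partial_uq|\le K/2$. For large $s$, the square $R=[1/s,1-1/s]^2$ contains the support of $q$. Put
\[
\pi''=\frac Ks\,\Big(\Lambda(sy,\,q/K)+\Lambda(2sy,\,-q/K)\Big).
\]
Condition \eqref{small} holds. By \eqref{family}, $T_{\pi''}=0$ and $Q_{\pi''}=-q\,dy\,du$. The mass of $\pi''$ is at most $5K$, for all $s$.

Each patch of $\pi''$ has width at most $1/s$. It starts within $1/s$ of the left or lower edge of the unit square, and ends within $1/s$ of the right or upper edge. Hence its two completed functions are within $5/s$ of one common point mass, also after a horizontal shift by less than $1/(2s)$. Let $\omega(r)$ be the supremum of $\Delta$ over pairs within $r$ of a common point mass. By compactness, $\omega(r)\to0$ as $r\to0$. Fix $s$ with $5K\omega(5/s)\le\varepsilon/2$.

\emph{Step 3: flat forecasts remove the exceedance defect.} Apply Lemma \ref{exceed} to $\pi'+\pi''$, with $\sigma<\min\{\eta/4,1/(2s)\}$, and set
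\[
\pi_0=\pi'*\rho,\qquad \pi_1=\pi''*\rho+\gamma_\tau .
\]
Then $Q_{\pi_0+\pi_1}=0$, $e_{\pi_0+\pi_1}=0$ and $T_{\pi_1}=0$, which gives (iii). For small $\tau$, complete the patches of $\gamma_\tau$ by straight segments through the additional point $(1-\tau,\tau)$. They are then within $2\tau$ of the point mass at $1$. The mass of $\gamma_\tau$ does not depend on $\tau$, so $\int\Delta\,d\gamma_\tau\le\varepsilon/2$ for small $\tau$. This gives (ii).
\EndProof

\begin{cor}\label{arbitrary}
Let $H\ge0$ be a sharpness measure that vanishes exactly at the point masses, and let $\varepsilon>0$. There is a model satisfying (M), (P), (E) and (Q) with
\[
\E[H(F)]<\varepsilon\,\E[H(G)].
\]
The same holds for the interval length $F^{-1}(1-\alpha)-F^{-1}(\alpha)$, for any $\alpha\in(0,1/2)$.
\end{cor}

\Proof
Let $U$ and $U_i$ be the uniform distributions on $[0,1]$ and on $[(i-1)/n,i/n]$. Put $G=U$ and $F=(1-1/n)U_i+U/n$, with $i$ uniform on $\{1,\ldots,n\}$. This model satisfies (M). Moreover $H(G)=H(U)>0$, and $\E[H(F)]\to0$ as $n\to\infty$. Apply Proposition \ref{pooling} with $\Delta(A,B)=H(A)$ and a small tolerance. Normalization does not change the ratio of the two expectations.

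The interval length is at most $\int F(1-F)\,dy/(\alpha(1-\alpha))$, and it is continuous at $U$. So the construction for $H(F)=\int F(1-F)\,dy$ covers it.
\EndProof

Thus a strongly calibrated forecast can understate the average variance, standard deviation, Gini mean difference or interval length by any factor. In particular, the bound on the average variance under (P) stated in the original version of \cite{Pal} does not hold for general forecasts.

\section{Threshold and isotonic calibration}\label{lattice}
We call $H$ \emph{supermodular} if
\[
H(A\vee B)+H(A\wedge B)~\ge~H(A)+H(B)\qquad\text{for all }A,B\in\cP,
\]
and \emph{modular} if equality always holds. We use the same terms for functions of vectors, with the coordinatewise maximum and minimum.

\begin{lemma}\label{necessary}
A sharpness measure that is consistent under (I) is supermodular. If it is consistent under (T), it is modular.
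\end{lemma}

\Proof
By continuity we may take $A,B\in\cP_0$. Put $D=(B-A)_+$ and
\[
L_t=A\wedge B+tD,\qquad U_t=A+tD,\qquad t\in[0,1].
\]
These are the segments in $\cP_0$ from $A\wedge B$ to $B$ and from $A$ to $A\vee B$. We have $L_t\le U_t$, with equality wherever $D>0$. For $t\pm r\in[0,1]$, consider the model
\begin{equation}\label{twocases}
(F,G)=(L_t,L_{t+r})\quad\text{or}\quad(U_t,U_{t-r}),\qquad\text{each with probability }1/2 .
\end{equation}
For every function $w$,
\[
\E[(G(y)-F(y))\,w(F)]=\tfrac r2\,D(y)\,\big(w(L_t)-w(U_t)\big).
\]
This vanishes if $w(F)$ depends only on $F(y)$. It is non-positive if $w$ is increasing and $r>0$. So the model satisfies (T) for both signs of $r$, and (I) for $r>0$. For this model, \eqref{SP} reads
\[
H(L_{t+r})-H(L_t)\le H(U_t)-H(U_{t-r}).
\]
Take $r=1/n$, sum over $t=1/n,\ldots,(n-1)/n$, and let $n\to\infty$. This gives
\[
H(B)-H(A\wedge B)\le H(A\vee B)-H(A).
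\]
The choice $r=-1/n$ gives the reverse inequality.
\EndProof

For the converse we need a Jensen inequality for several isotonic regressions at once. For a concave function of the difference of two coordinates, it is a classical contraction property of isotonic regression; see Chapter 1 of \cite{RWD}. Put
\[
\cZ_n=\{z\in\R^{n-1}:0\le z_1\le\cdots\le z_{n-1}\le1\},\qquad z(F)=(F(i/n))_{1\le i\le n-1},
\]
with the conventions $z_0=0$ and $z_n=1$.

\begin{lemma}\label{jensen}
Let $h:\cZ_n\to\R$ be continuous and concave. Assume that $h$ is supermodular and the model satisfies (I), or that $h$ is modular and the model satisfies (T). Then $\E[h(z(F))]\ge\E[h(z(G))]$.
\end{lemma}

\Proof
Let $p$ be a smooth density with compact support in the interior of $\cZ_n$. The functions $z\mapsto\int h((1-\varepsilon)z+\varepsilon v)\,p(v)\,dv$ are smooth near $\cZ_n$. They inherit the assumptions on $h$ and converge uniformly to $h$ as $\varepsilon\downarrow0$. So we may assume that $h$ is smooth. By concavity it suffices to show, for each $i$,
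\begin{equation}\label{gradient}
\E\big[(G(i/n)-F(i/n))\,\partial_ih(z(F))\big]\le0 .
\end{equation}

If $h$ is modular, then $\partial_j\partial_ih=0$ for $j\ne i$. Hence $\partial_ih$ is constant on each convex set $\cZ_n\cap\{z_i=c\}$, so it is a function of $z_i$. By (T), the expectation in \eqref{gradient} is zero.

If $h$ is supermodular, then $\partial_j\partial_ih\ge0$ for $j\ne i$. For $K=\max_{\cZ_n}|\partial_i^2h|$, all partial derivatives of $\partial_ih(z)+Kz_i$ are non-negative on the convex set $\cZ_n$. Thus $w(F)=\partial_ih(z(F))+KF(i/n)$ is increasing. Apply (I) to $w$ at $y=i/n$. The term $KF(i/n)$ contributes zero by (T), and \eqref{gradient} follows.
\EndProof

\section{Consistent sharpness measures and the Gini index}\label{result}

\begin{theo}\label{main}
Let $H$ be a sharpness measure. In (a)--(c), let $\cC$ be the class of models that satisfy a given selection of (M), (P), (E), (Q) and (T).
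\begin{itemize}
\item[(a)] If neither (M) nor (T) is selected, $H$ is consistent on $\cC$ if and only if it is constant.
\item[(b)] If (M) is selected and (T) is not, $H$ is consistent on $\cC$ if and only if it is affine.
\item[(c)] If (T) is selected, $H$ is consistent on $\cC$ if and only if it is concave and modular.
\item[(d)] $H$ is consistent under (I) if and only if it is concave and supermodular.
\item[(e)] $H$ is consistent under (A) if and only if it is concave.
\end{itemize}
In (a) and (b), no sharpness measure is strictly consistent. In (c)--(e), a consistent measure is strictly consistent if it is strictly concave on $\cP_0$. This condition is also necessary when (E) is not selected.
\end{theo}

\Proof
We first show that (P), (E) and (Q) can be dropped from the selection in (a)--(c). Let $H$ be consistent on $\cC$. Take a model that satisfies those of (M) and (T) that are selected. Apply Proposition \ref{pooling} with $\Delta(A,B)=|H(A)-H(B)|$. The resulting model is in $\cC$, so
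\[
0\le\int\big(H(F)-H(G)\big)\,d(\pi_0+\pi_1)\le\E[H(F_0)-H(G_0)]+\varepsilon .
\]
Let $\varepsilon\to0$. Since $H$ is uniformly continuous, \eqref{SP} holds for the model we started from.

(a) Now \eqref{SP} holds for every deterministic pair, so $H$ is constant. The converse is trivial.

(b) Condition (M) is symmetric in $F$ and $G$, so \eqref{SP} is an equality under (M). The first model in the proof of Proposition \ref{general} then gives $H((A+B)/2)=(H(A)+H(B))/2$. By continuity $H$ is affine. Conversely, a continuous affine $H$ satisfies $\E[H(F)]=H(\E[F])=H(\E[G])=\E[H(G)]$ under (M). By Corollary \ref{arbitrary}, the classes in (a) and (b) contain non-ideal models satisfying (M). So consistency is never strict.

(c), (d) Necessity follows from Proposition \ref{general} and Lemma \ref{necessary}. For sufficiency, map $z\in\cZ_n$ to the step function $F^z(y)=z_{\lfloor ny\rfloor}$ in $\cP$. This map is affine and commutes with $\vee$ and $\wedge$. Hence Lemma \ref{jensen} applies to $h(z)=H(F^z)$. Since $\|F^{z(A)}-A\|\le1/n$ for all $A\in\cP$, letting $n\to\infty$ gives \eqref{SP}.

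(e) Necessity is in Proposition \ref{general}, and sufficiency is Jensen's inequality, given $F$.

The remaining claims on strict consistency follow from Proposition \ref{general}, because strict consistency passes to subclasses.
\EndProof

Call a sharpness measure a \emph{measure of spread} if it vanishes at point masses and is unchanged when a distribution is translated within $[0,1]$.

\begin{cor}\label{ginitype}
A measure of spread is consistent under (T) if and only if it is a generalized Gini mean difference
\begin{equation}\label{gmd}
H(F)=\int_0^1\phi(F(y))\,dy,
\end{equation}
with $\phi$ continuous and concave, and $\phi(0)=\phi(1)=0$. It is strictly consistent if and only if $\phi$ is strictly concave.
\end{cor}

\Proof
The measures \eqref{gmd} are concave and modular. Conversely, let $H$ be a concave modular measure of spread. Modularity, applied to $F$ and the point mass at $c$, shows that $H(F)$ is the sum of the values of $H$ at the laws of $\min(Z,c)$ and $\max(Z,c)$, for $Z\sim F$.

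Let $\psi(l,u)$ be the value of $H$ at a law on two points at distance $l$, with mass $u$ on the lower point. Cutting between the two points shows that $\psi$ is additive in $l$. By continuity $\psi(l,u)=l\,\phi(u)$, where $\phi=\psi(1,\cdot)$ is continuous and concave, and vanishes at $0$ and $1$. Cutting at each atom gives \eqref{gmd} for finitely supported $F$, and continuity gives it for all $F$. Finally, \eqref{gmd} is strictly concave on $\cP_0$ exactly when $\phi$ is affine on no interval.
\EndProof

The Gini mean difference is the case $\phi(u)=2u(1-u)$. We turn to the other two measures in the table. Put $\Ent(F)=-\int f\log f\,dy\le0$ if $F$ has a density $f$, and $\Ent(F)=-\infty$ otherwise. The entropy is not continuous, but the same lemmas decide its case.

\begin{cor}\label{entropy}
\begin{itemize}
\item[(a)] The variance is consistent under (A), but not under (I).
\item[(b)] Under (I) we have $\E[\Ent(F)]\ge\E[\Ent(G)]$. If the right-hand side is finite, equality holds only for ideal models.
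\item[(c)] There is a model satisfying (M), (P), (E), (Q) and (T) with $\E[\Ent(F)]<\E[\Ent(G)]$.
\end{itemize}
\end{cor}

\Proof
(a) The variance is concave. Let $A$ be the point mass at $1/2$, and let $B$ be uniform on $\{0,1\}$. Their variances add to $1/4$, whereas those of $A\vee B$ and $A\wedge B$ add to $1/8$. So the variance is not supermodular.

(b) Let $h_n(z)=-\sum_{i=1}^n(z_i-z_{i-1})\log(n(z_i-z_{i-1}))$. The $i$-th increments of $z\vee z'$ and $z\wedge z'$ lie between those of $z$ and $z'$, and have the same sum. Since each summand is concave in the increment, $h_n$ is concave and supermodular. Along $n=2^k$, the values $h_n(z(A))\le0$ decrease to $\Ent(A)$, by the convergence of relative entropy along refining partitions. Lemma \ref{jensen} and monotone convergence give the inequality. Applied to $(F,(F+G)/2)$, it gives strictness as in Proposition \ref{general}.

(c) Take a smooth $\delta\ge0$, not identically zero, that vanishes outside a compact rectangle in $(0,1)^2$. For small $t>0$, put
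\[
\pi=\Lambda\big(y,\,t(e^y-2)\delta\big)+\Lambda\big(2y,\,t(1-e^y)\delta\big)+\Lambda\big(e^y,\,t\delta\big).
\]
By \eqref{family}, $T_\pi=Q_\pi=0$. On each patch, a Taylor expansion and an integration by parts give
\[
\Ent(G)-\Ent(F)=\int(G-F)\,(\log\kappa')'\,dy+O(t^2),
\]
uniformly. The integral of this difference under $\pi$ is $t\iint\delta+O(t^2)>0$. Now pass to $\pi*\rho+\gamma_\tau$ from Lemma \ref{exceed}, which satisfies all five notions. The entropy difference does not depend on the completion or on shifts, and vertical compression multiplies it by $\tau$. So its integral stays positive for small $\tau$. The densities in this model are uniformly bounded, so both expected entropies are finite.
\EndProof

We return to regression functions. Let $\hmu$ and $\mu^\dagger$ be the means of $F$ and $G$, so that $\mu^\dagger=\E[Y|\bX]$. The Gini index in economics is $\Gini(\hmu)=\E|\hmu-\hmu'|/(2\E[\hmu])$, where $\hmu'$ is an independent copy of $\hmu$. It depends on the forecasts alone, and large values mean sharp. If $\E[Y|\hmu]=\hmu$, it is proportional to the Gini index in machine learning; see Corollary 4.4 of \cite{W}.

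\begin{prop}\label{gini}
Let $\cC$ be a calibration class. We have $\Gini(\hmu)\le\Gini(\mu^\dagger)$ for all models in $\cC$ if and only if all models in $\cC$ satisfy
\begin{equation}\label{cap}
\E[Y-\hmu]=0\qquad\text{and}\qquad\E\big[(Y-\hmu)\one_{\{\hmu>c\}}\big]\ge0\quad\text{for all }c\in(0,1).
\end{equation}
In that case the inequality is strict unless $\hmu=\mu^\dagger$, a.s.
\end{prop}

\Proof
Assume the inequality. Mix a model in $\cC$, with weight $t$, with an ideal model of constant mean $c\in(0,1)$. The two Gini indices become $t\,\E|\hmu-c|/c+O(t^2)$ and $t\,\E|\mu^\dagger-c|/c+O(t^2)$. Hence $\E|\hmu-c|\le\E|\mu^\dagger-c|$. Letting $c\to0$ and $c\to1$ shows that the means agree. By \eqref{shrink} we may replace $\mu^\dagger$ by $\hmu+t(\mu^\dagger-\hmu)$. Differentiating at $t=0$ gives \eqref{cap} when $c$ is not an atom of $\hmu$. Right-continuity gives it for all $c$.

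Conversely, \eqref{cap} yields
\[
\E[(\mu^\dagger-c)_+]\ge\E\big[(\mu^\dagger-c)\one_{\{\hmu>c\}}\big]\ge\E[(\hmu-c)_+].
\]
So $\mu^\dagger$ dominates $\hmu$ in convex order, and their Lorenz curves and Gini indices are ordered. If the indices agree, so do the Lorenz curves, and hence the laws. Integrating \eqref{cap} over $c$ gives $\E[(\mu^\dagger-\hmu)\hmu]\ge0$. Therefore $\E[(\mu^\dagger-\hmu)^2]\le\E[(\mu^\dagger)^2]-\E[\hmu^2]=0$.
\EndProof

\begin{rems}\normalfont
\begin{itemize}
\item For continuously distributed $\hmu$, condition \eqref{cap} says that $\hmu$ is unbiased and that its cumulative accuracy profile lies above its mirrored Lorenz curve; for these curves see Denuit et al.~\cite{DST}. Equality for all $c$ is auto-calibration of $\hmu$. That case is Theorem 4.5 of \cite{W}.
\item Condition (I) does not imply \eqref{cap}. In \eqref{twocases}, with crossing $A$ and $B$ and with $r>0$, the forecast with the larger mean overstates it and the other one understates it. So the Gini index of the predictive means is not consistent under (I).
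\end{itemize}
\end{rems}

\section{Conclusions}\label{conclusions}
Whether the sharpest calibrated forecast is the true one depends on the notion of calibration and on the measure of sharpness together. Theorem \ref{main} lists the valid pairs. Strong calibration, even with quantile calibration, supports no continuous measure that can tell calibrated forecasts apart. Threshold calibration supports the generalized Gini mean differences and no other continuous measure of spread. Isotonic calibration also supports the entropy. Among the notions considered, only auto-calibration supports the variance. For any other calibration class, Proposition \ref{general} gives the criterion.

The classification is for real responses in a bounded interval. It does not cover vector-valued responses, or exceedance calibration imposed on top of (I) or (A).

\end{document}
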